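# A Sharp Sample-Size Threshold for the Advantage of Line-Search Muon at the Balanced Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis shows that momentum-free Muon outperforms gradient descent (GD), both with exact line search, on a quadratic network whose Gaussian inputs have a large mean along an active feature. The methods start near the target in a particular balanced direction, and the sample must be large. We determine how large, and prove that the comparison is reversed below that size. Fix the dimension, the rank $r\ge3$, the covariance and the target, and let the mean amplitude $\mu$ and the sample size $N$ be large. With high probability, from every sufficiently small balanced displacement, Muon's empirical loss decays on the time scale $\mu^4$, whereas GD's decays on the time scale $\min\{N+\mu^2,\mu^4\}$. The upper and lower bounds hold at all iterations of the nonlinear dynamics. Thus GD is faster by a factor of order $\mu^2$ when $N=O(\mu^2)$. When $N\gg\mu^4$, Muon has the better loss ratio at each of the first $O(\mu^4)$ steps with probability tending to one. For $N\asymp\mu^4$ we compute the limiting probability of this event. We also identify the tolerances for errors in the initial direction and the mean direction.

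## 1 Introduction

### 1.1 Background and Motivation

Muon [8] updates a weight matrix along the polar factor of its gradient or momentum. The paper [2] proposes a mechanism by which the data can favor this update. In a quadratic network, an input mean of amplitude $\mu$ creates one parameter direction with curvature of order $\mu^4$. From a balanced initial direction, line-search Muon then has a smaller loss ratio than line-search GD at every step of the population quadratic model.

The main theorem of [2] carries this comparison to $T$ steps on a fixed empirical loss. Its sample requirement has two parts. One is the mild condition $N\gtrsim dr\log^3(dr)$. The other is contained in the bound on $T$, and amounts to $N\ge\mu^{\Omega(T)}$. The second part comes from a perturbation argument, so one might hope to remove it.

We show that it can be reduced to $N\gg\mu^4$ and no further. Sampling noise unbalances the initial gradient. GD preserves this imbalance and uses it to take long steps. Muon removes it and returns to short steps.

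**Main results.** All results concern exact line search without momentum, fixed dimensions, large $\mu$, and a sufficiently small initial radius. Theorem 4.1 bounds both loss curves from above and below at all iterations. For $1\ll N\ll\mu^4$, GD is faster by a factor of order $\mu^4/(N+\mu^2)$, from exactly the initial direction of [2]. This factor reaches $\mu^2$, the order of the square root of the Hessian condition number. Theorem 4.2 gives the matching positive result and the limit law in the critical window. Theorem 4.3 treats the other two errors allowed in [2].

| Quantity | Required in [2] for $T$ steps | Sufficient for $T=O(\mu^4)$ steps | GD is faster by an unbounded factor |
|---|---|---|---|
| Sample size $N$ | $N\ge\mu^{\Omega(T)}$ | $N\gg\mu^4$ | with high probability if $1\ll N\ll\mu^4$ |
| Initial direction error $\varepsilon$ | $\varepsilon\le\mu^{-\Omega(T)}$ | $\varepsilon\ll\mu^{-4}$ | in an example with $\mu^{-4}\ll\varepsilon\le\mu^{-3}$ |
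| Mean direction error $\delta$ | $\delta\le\mu^{-\Omega(T)}$ | $\delta\ll\mu^{-2}$ | in an example with $\mu^{-2}\ll\delta\ll\mu^{-1}$ |

Unlike [2], we do not quantify the initial radius or the dependence of constants on the fixed parameters.

### 1.2 Related Work

The model, the balanced direction and the population comparison are from [2]. Davis and Drusvyatskiy [5] give a one-step criterion for spectral updates to help, and Wang et al. [13] prove an advantage over GD on stylized quadratics with heterogeneous curvature. Ma et al. [9] and Braun et al. [3] prove benefits in matrix factorization and spiked phase retrieval. Those two works use prescribed step sizes, which our lower bound does not cover.

Several limitations are known. Gonon et al. [7] give numerical examples in which one-step superiority does not yield a faster trajectory. Shen et al. [11] show late-stage overshooting with fixed steps. Closest to our negative result, Shulgin et al. [12] show that line-search polar descent can be much slower than GD on quadratics $\frac12\operatorname{tr}(X^\top HX)$ when the iterate is ill-conditioned. In our result, the initial point is one from which Muon wins on the population loss, and only the sample size changes. Xie [15] and Chen et al. [4] study Muon with fresh gradient noise, whereas we use full gradients of one fixed sample.

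Our analysis of GD uses the spectral-measure viewpoint of Akaike [1] and Forsythe [6]; see also [10]. The monotonicity of the spectral variance and of the loss ratio belongs to this classical theory. It is also well known that in two dimensions the rate is set by the initial angle; see Yu [16]. We need to control that angle for all time in the presence of eigenvalues on three scales.

**Organization and notation.** Section 2 sets up the model, Section 3 explains the mechanism, Section 4 states the theorems, and Section 5 concludes. All proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The relation $a\ll b$ means $a/b\to0$, and $a\asymp b$ means that $a/b$ lies between positive constants.

## 2 Model and Empirical Curvature

### 2.1 Data and Response Model

Fix $d\ge r\ge3$ and positive numbers $s_1,\dots,s_d$ and $\sigma_1,\dots,\sigma_r$. Let $W_\star$ be the $d\times r$ diagonal matrix with entries $\sigma_j$. For a unit vector $\bar u$, let

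$$x\sim\mathcal N\big(\mu\bar u,\operatorname{diag}(s_1,\dots,s_d)\big),\qquad \delta=\|\bar u-e_1\|.$$

The response is $\|W_\star^\top x\|^2$. This includes the model of [2] after rescaling its variance parameter to one and changing orthonormal bases, neither of which affects the two methods. There the $s_i$ form a reordered geometric sequence. The curvature separation condition of [2, Assumption 3.1] holds for all large $\mu$.

### 2.2 Training Objective and Algorithms

Let $\widehat{\mathbb E}$ denote the average over $N$ independent inputs, and set

$$\mathcal L(W)=\tfrac12\widehat{\mathbb E}\big(\|W^\top x\|^2-\|W_\star^\top x\|^2\big)^2,\qquad W\in\mathbb R^{d\times r}.$$

The population loss has $\mathbb E$ in place of $\widehat{\mathbb E}$. Given the gradient $G$, GD moves along $-G$. Muon moves along $-P$, where $P$ is a polar factor of $G$, meaning that $P^\top P=I_r$ and $\langle G,P\rangle=\|G\|_*$. If $G$ is rank deficient, any such $P$ is allowed. As in [2], the step size is the first positive strict local minimizer along the search line.

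Both methods start at $W_0=W_\star+tZ_0$ with $t>0$. Their loss ratios are

$$R_k^{\rm A}=\mathcal L(W_{k+1}^{\rm A})/\mathcal L(W_k^{\rm A}),\qquad {\rm A}\in\{{\rm M},{\rm G}\}.$$

Put $S_1=\sum_{j=2}^r\sigma_js_j$ and $S_2=\sum_{j=2}^r\sigma_j^2s_j^2$. The curvatures in [2] are

$$A=4\sigma_1^2(\mu^4+6\mu^2s_1+3s_1^2),\qquad B=4\sigma_1(\mu^2+s_1)S_1,\qquad D=4S_1^2+8S_2.$$

The balanced direction, which we leave unnormalized, and Muon's population loss ratio are

$$Z_{\rm bal}=\operatorname{diag}\Big(-\frac{B+D}{A+B},1,\dots,1\Big)\in\mathbb R^{d\times r},\qquad q=\frac{(A-D)^2}{(A+D)^2-4B^2}.$$

Theorem 4.1 of [2] gives $R_k^{\rm G}-R_k^{\rm M}\ge g/2$ for $k<T$, with an explicit $g>0$. It requires the initialization, alignment and sampling errors to be at most $\mathfrak R^{-C_1T}$, where $\mathfrak R\asymp\mu^2$ and $C_1$ is a large universal constant.

Define

$$\Gamma=\operatorname{diag}(0,8\sigma_2^2s_2^2,\dots,8\sigma_r^2s_r^2)\in\mathbb R^{d\times r},\quad n_\star=\|\Gamma\|_*=8S_2,\quad u=\frac{\|\Gamma\|^2}{n_\star^2},\quad \lambda=4\sigma_1^2\mu^4.$$

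Since $r\ge3$, we have $u<1$ and $\|\Gamma\|_{\rm op}<n_\star$. As $\mu\to\infty$, the formulas of [2] give

$$\lambda(1-q)\to4n_\star,\qquad \lambda g\to2n_\star(1-u).\tag{2.1}$$

### 2.3 Empirical Curvature

Let $E=e_1e_1^\top\in\mathbb R^{d\times r}$. Split each matrix into its *corner*, *cross* and *tail*:

$$Z=Z_{11}E+Z^\times+Z^\circ,\qquad Z'=Z^\times+Z^\circ.$$

Here $Z^\times$ holds the remaining entries of the first row and column. We identify $Z^\circ$ with its $(d-1)\times(r-1)$ block when convenient. Let $\Lambda$ multiply the three parts by $\mu^2$, $\mu$ and $1$, respectively.

With $\tilde x=(x_1/\mu,x_2,\dots,x_d)$ and $\Psi=2\tilde x\tilde x^\top W_\star$, the Hessian at $W_\star$ is

$$\mathcal H=\Lambda\mathcal C\Lambda,\qquad \mathcal CZ=\widehat{\mathbb E}\big[\langle\Psi,Z\rangle\Psi\big].$$

Its range lies in $\mathcal T=\{Z:W_\star^\top Z\text{ is symmetric}\}$. The orthogonal projection $\Pi$ onto $\mathcal T$ preserves each of the three parts, so it commutes with $\Lambda$.

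Let $\mathcal C_\infty$ be the population version of $\mathcal C$ for $\tilde x=(1,x_2,\dots,x_d)$ with independent $x_i\sim\mathcal N(0,s_i)$. Also put $Y_\infty=\lim_{\mu\to\infty}\Lambda Z_{\rm bal}=\operatorname{diag}(-S_1/\sigma_1,1,\dots,1)$.

**Proposition 2.1.** *The operator $\mathcal C_\infty$ is positive definite on $\mathcal T$. Moreover, $(\mathcal C_\infty E)^\times=0$ and $\mathcal C_\infty Y_\infty=\Gamma$.*

Hence, when $\mathcal C$ is near $\mathcal C_\infty$, the nonzero eigenvalues of $\mathcal H$ have orders $\mu^4$, $\mu^2$ and $1$. Only one has order $\mu^4$.

## 3 A Warm-up: One Step from an Unbalanced Gradient

Consider $Q(Z)=\frac12\langle Z,\mathcal HZ\rangle$. The two methods respond differently to an error in the corner of its gradient.

**Proposition 3.1.** *Suppose $\mu\to\infty$, $\mathcal C\to\mathcal C_\infty$, and $\mathcal HZ\to\beta E+\Gamma$ with $y=|\beta|/n_\star>0$. After one exact line-search step on $Q$, the gradient has a limit of the same form, with a new value $y^+$. If $\Delta$ is the decrease of $Q$, then*

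$$\text{Muon: }\ y^+=1,\quad \frac{2\lambda\Delta}{n_\star^2}\to(1+y)^2;\qquad\quad\text{GD: }\ y^+=\frac uy,\quad\frac{2\lambda\Delta}{n_\star^2}\to\Big(y+\frac uy\Big)^2.$$

The balanced direction has $y=1$, and Muon's advantage there is the inequality $4>(1+u)^2$. From any other value, Muon returns to $y=1$. GD instead conserves $y+u/y$, so a large imbalance keeps benefiting it. The next proposition measures the imbalance produced by sampling.

**Proposition 3.2.** *Let $\mu,N\to\infty$ with $\delta=o(\mu^{-2})$. Then $\mathcal C\to\mathcal C_\infty$ in probability, and*

$$\mathcal HZ_{\rm bal}=\bar G+N^{-1/2}\Lambda\Xi.$$

*The matrix $\bar G$ is deterministic, converges to $-n_\star E+\Gamma$, and is diagonal if $\delta=0$. The matrix $\Xi$ converges in law to a centered Gaussian matrix. In this limit the $(1,1)$ entry has variance $4\sigma_1^2n_\star$, and the $(2,1)$ entry has positive variance.*

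Appendix A.1 proves all three propositions. The noise in the corner has order $\mu^2/\sqrt N$, which suggests the threshold $N\asymp\mu^4$. The warm-up alone does not prove this, because it controls only finitely many steps. It also omits the cross, whose size $\mu/\sqrt N$ dominates the tail when $N\ll\mu^2$.

## 4 Main Results

### 4.1 Reversal on a fixed sample

**Theorem 4.1.** *Let $\delta=0$, $Z_0=Z_{\rm bal}$ and $0<\zeta<1$. There are $c,C>0$, depending only on $\zeta$ and the fixed parameters $d,r,s_i,\sigma_j$, with the following property. Let $\mu,N\ge C$ and set*

$$M=\min\{N+\mu^2,\ \mu^4\}.$$

*With probability at least $1-\zeta$, there is $t_0>0$ such that, for all $0<t<t_0$ and all $k\ge0$, both trajectories are well defined and*

$$\tfrac12e^{-Ck/\mu^4}\le\frac{\mathcal L(W_k^{\rm M})}{\mathcal L(W_0)}\le e^{-ck/\mu^4},\tag{4.1}$$

$$\tfrac12e^{-Ck/M}\le\frac{\mathcal L(W_k^{\rm G})}{\mathcal L(W_0)}\le2e^{-ck/M}.\tag{4.2}$$

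*If also $N\le c\mu^4$, then $R_1^{\rm G}<R_1^{\rm M}$.*

The radius $t_0$ may depend on $\mu$ and the sample, but not on $k$. When $1\ll N\ll\mu^4$, GD overtakes Muon within $O(N+\mu^2)$ steps and stays ahead by an exponentially growing factor. The last assertion shows that the stepwise conclusion of [2] then fails even at its shortest horizon, $T=2$. This does not contradict [2], whose comparison interval is empty at these sample sizes. It does show that no sample size independent of $\mu$ can suffice.

### 4.2 The critical window

**Theorem 4.2.** *Let $\mu\to\infty$ and $N(1-q)\to\nu\in(0,\infty]$. Suppose $\delta=o(\mu^{-2})$, $Z_0$ is deterministic with $\|Z_0-Z_{\rm bal}\|=o(\mu^{-4})$, and $2\le T=O(\mu^4)$. Let $\mathcal E$ be the event that, for all sufficiently small $t$, we have $R_k^{\rm M}<R_k^{\rm G}$ for every $k<T$. Then*

$$\mathbb P(\mathcal E)\longrightarrow\mathbb P\Big\{u<\Big|1+\frac{2\xi}{\sqrt\nu}\Big|<1+\sqrt{1-u}\Big\},\qquad\xi\sim\mathcal N(0,1).\tag{4.3}$$

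*If $\nu=\infty$, the limit is one, and it remains one if we require $R_k^{\rm G}-R_k^{\rm M}\ge g/2$ for every $k<T$.*

The critical sample size is therefore of order $1/(1-q)\asymp\mu^4$. This is also the number of steps that Muon needs to reduce the population quadratic loss by a constant factor.

### 4.3 Extension to initialization and alignment errors

The other two tolerances in Theorem 4.2 cannot be enlarged by an unbounded factor beyond $\mu^{-4}$ and $\mu^{-2}$, even with infinite data.

**Theorem 4.3.** *Let $\mathcal L$ be the population loss, let $\mu\to\infty$, and consider either of the following cases.*

*(a) $\delta=0$, $Z_0=Z_{\rm bal}+\varepsilon E$ with $\mu^{-4}\ll\varepsilon\le\mu^{-3}$, and $M=\mu^{-4}\varepsilon^{-2}$.*

*(b) $Z_0=Z_{\rm bal}$, $\bar u\in\operatorname{span}(e_1,e_2)$ with $\mu^{-2}\ll\delta\ll\mu^{-1}$, and $M=\delta^{-2}$.*

*Then $M\ll\mu^4$. For each large $\mu$ and all sufficiently small $t$, the bounds (4.1) and (4.2) hold for all $k$, with constants depending only on the fixed parameters.*

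## 5 Conclusion

For line-search methods started locally in the balanced direction, the advantage found in [2] needs a sample size of order $\mu^4$. Well above this size, it lasts for order $\mu^4$ steps. Well below it, GD is faster by an unbounded factor and keeps its lead. In particular, at a fixed large sample size, strengthening the mean eventually favors GD. The results do not address momentum, prescribed step sizes, SignGD, or distant initializations.

## Appendix A: Proofs

After the preliminary computations, we prove deterministic bounds for each method in Propositions A.5 and A.7. The theorems follow by evaluating the initial gradient. Positive constants $c,C$ may vary between occurrences. They depend only on the fixed parameters unless stated otherwise.

### A.1 Proofs of Propositions 2.1, 3.1 and 3.2

*Proof of Proposition 2.1.* We have $\mathcal T=\{SW_\star:S=S^\top\}$. If $\langle Z,\mathcal C_\infty Z\rangle=0$, the quadratic form $\tilde x^\top ZW_\star^\top\tilde x$ vanishes whenever $\tilde x_1=1$, and hence identically. Thus $ZW_\star^\top$ is skew-symmetric, which means $Z\perp\mathcal T$.

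In the limit, $\Psi_{11}=2\sigma_1$ is constant and $\Psi^\times$ is centered. This gives $(\mathcal C_\infty E)^\times=0$. Finally,

$$\varrho:=\langle\Psi,Y_\infty\rangle=2\sum_{j=2}^r\sigma_j(x_j^2-s_j).$$

Independence and $\operatorname{Var}(x_j^2)=2s_j^2$ give $\mathbb E[\varrho\Psi]=\Gamma$ and $\operatorname{Var}\varrho=n_\star$. ∎

*Proof of Proposition 3.1.* The operator $\mathcal H/\lambda$ converges to the projection onto $E$. The limiting gradient has full column rank, so the polar factor is continuous there. Muon's step size therefore satisfies $\lambda\alpha\to|\beta|+n_\star$, and the new corner tends to $-\operatorname{sign}(\beta)n_\star$. For GD, $\lambda\alpha\to1+\|\Gamma\|^2/\beta^2$, and the new corner tends to $-\|\Gamma\|^2/\beta$. The other entries keep their limits. The decreases are $\alpha\|\mathcal HZ\|_*/2$ and $\alpha\|\mathcal HZ\|^2/2$, respectively. ∎

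*Proof of Proposition 3.2.* Under the natural coupling, $\tilde x$ converges in every $L^k$ to the vector defining $\mathcal C_\infty$. Chebyshev's inequality gives $\mathcal C\to\mathcal C_\infty$ in probability. Set $\bar G=\mathbb E\mathcal HZ_{\rm bal}$ and $\Xi=\sqrt N(\mathcal C-\mathbb E\mathcal C)\Lambda Z_{\rm bal}$. By Lyapunov's central limit theorem, $\Xi$ has a Gaussian limit with the covariance of $\varrho\Psi$. The two relevant entries of $\varrho\Psi$ are $2\sigma_1\varrho$ and $2\sigma_1x_2\varrho$, which gives the variance claims.

If $\delta=0$, symmetry under sign changes of $x_2,\dots,x_d$ makes $\bar G$ diagonal. Its tail tends to $\Gamma$ by Proposition 2.1. Its corner is

$$B-A\frac{B+D}{A+B}=-\frac{AD-B^2}{A+B}\longrightarrow-n_\star.$$

In general, write $\bar u=(1-\delta^2/2,\,z/\mu)$ with $\|z\|\le\mu\delta$. The entries of $\Lambda^{-1}\bar G$ are polynomials in $(\delta^2,z)$ with bounded coefficients, and the corner is even in $z$. Hence, when $\mu\delta\le1$, misalignment changes

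$$\bar G_{11}\ \text{ by }\ O(\mu^4\delta^2),\qquad \bar G'\ \text{ by }\ O(\mu^2\delta).\tag{A.1}$$

Both changes tend to zero. ∎

### A.2 Curvature estimates and linearization

In Appendices A.2–A.5, $\mathcal L$ is any fixed empirical or population loss as in Section 2. For $Z\in\mathcal T\setminus\{0\}$ and $G=\mathcal HZ$, write

$$\beta=G_{11},\quad m=\|G^\times\|,\quad n=\|G^\circ\|_*,\quad\phi=\|G\|_*,\quad\psi=\phi-|\beta|-n.$$

A *quadratic step* is an exact line-search step on $Q$, followed by $\Pi$. The projection changes neither $Q$ nor $G$. A superscript $+$ denotes the value after one such step, and a subscript $k$ the value after $k$ steps. We replace $Z_0$ by $\Pi Z_0$ in the quadratic dynamics.

Throughout these four subsections, we assume that

$$\eta:=\mu^{-1}+\|\mathcal C-\mathcal C_\infty\|_{\rm op}+\|\Lambda Z_0-Y_\infty\|+m_0/|\beta_0|$$

is sufficiently small. The eigenvalues of $\mathcal C$ on $\mathcal T$ then lie in $[c,C]$. Writing $\|P\|_{\mathcal H}^2=\langle P,\mathcal HP\rangle$ for an arbitrary matrix $P$, we obtain

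$$Q\asymp\frac{\beta^2}{\mu^4}+\frac{m^2}{\mu^2}+n^2,\qquad c\mu^2|P_{11}|\le\|P\|_{\mathcal H}\le C\|\Lambda P\|,\qquad\|\Lambda^{-1}\mathcal HP\|\le C\|P\|_{\mathcal H}.\tag{A.2}$$

Completing squares, first in the corner and then in the cross, gives

$$Q=\frac{\beta^2}{2\|E\|_{\mathcal H}^2}+F+Q^\circ,\qquad F=\tfrac12\langle U,\mathcal BU\rangle,\quad U=\mu Z^\times+\mathcal JZ^\circ,\quad Q^\circ=\tfrac12\langle Z^\circ,\mathcal C^\circ Z^\circ\rangle.$$

Here $\mathcal B$ and $\mathcal C^\circ$ are the diagonal blocks in the block Cholesky factorization of $\mathcal C$. Their eigenvalues lie in $[c,C]$, and $\|\mathcal J\|_{\rm op}\le C$. Differentiating this decomposition yields

$$G^\times=\mu\mathcal BU+O(|\beta|/\mu),\qquad G^\circ=\mathcal C^\circ Z^\circ+O\big(\sqrt{Q-Q^\circ}\big).\tag{A.3}$$

In particular,

$$m^2+\beta^2/\mu^2\asymp\mu^2F+\beta^2/\mu^2\asymp\mu^2(Q-Q^\circ).\tag{A.4}$$

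By Proposition 2.1, $\Lambda^{-1}G_0=\Gamma+O(\eta)$. Hence $Q_0=n_\star/2+O(\eta)$ and $Q_0-Q_0^\circ=O(\eta^2)$. Suppose that $Q(Z)\le Q_0$ and $\|Z^\circ-Z_0^\circ\|\le\ell$, where $\eta\le\ell\le1$. Then $Q^\circ\ge Q_0-C\ell$, so (A.3) and (A.4) imply

$$Q\ge Q_0-C\ell,\qquad\frac{|\beta|}{\mu^2}+\frac m\mu+\|G^\circ-\Gamma\|\le C\sqrt\ell.\tag{A.5}$$

We next relate nonlinear steps to quadratic ones. The orbit $\{W_\star O:O^\top O=I_r\}$ is a compact manifold whose normal space at $W_\star$ is $\mathcal T$. Every nearby $W$ can therefore be written uniquely as $(W_\star+Z)O$ with small $Z\in\mathcal T$. We call $Z$ its *normal coordinate*. This coordinate is smooth in $W$, has derivative $\Pi$ at $W_\star$, and satisfies $\mathcal L(W)=Q(Z)+O(\|Z\|^3)$.

**Lemma A.1.** *In this lemma, constants may depend on $\mathcal L$. If the normal coordinate $Z\ne0$ is small, each method's step on $\mathcal L$ is well defined and has loss ratio at most $1-c$. Let $\tilde Z$ be the new normal coordinate.*

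*(a) For GD, $\tilde Z=Z^+ +O(\|Z\|^2)$.*

*(b) For Muon, as $Z\to0$, every limit point of $(Z,\tilde Z)/\|Z\|$ consists of a point and one of its quadratic successors.*

*Proof.* By equivariance, take $O=I_r$. The gradient is $\mathcal HZ+O(\|Z\|^2)$. Let $\hat P$ be the search direction scaled to unit Frobenius norm. For either method, $\langle\nabla\mathcal L,\hat P\rangle\ge\|\nabla\mathcal L\|/\sqrt r$. Thus $\langle\mathcal HZ,\hat P\rangle\ge c\|Z\|$, and Cauchy–Schwarz gives $\|\hat P\|_{\mathcal H}\ge c$.

The loss along the search line is therefore strongly convex on a fixed interval starting at zero. Its derivative is

$$-\langle\mathcal HZ,\hat P\rangle+\alpha\|\hat P\|_{\mathcal H}^2+O\big((\|Z\|+\alpha)^2\big).$$

So the first local minimizer exists, and

$$\tilde Z=Z-\frac{\langle\mathcal HZ,\hat P\rangle}{\|\hat P\|_{\mathcal H}^2}\Pi\hat P+O(\|Z\|^2).$$

This gives the bound on the loss ratio. For GD, $\hat P=\mathcal HZ/\|\mathcal HZ\|+O(\|Z\|)$, which proves (a). For Muon, the conditions defining a polar factor are closed and invariant under positive scaling of the gradient, which proves (b). ∎

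The lemma has two consequences. First, the norms of the normal coordinates along an entire trajectory sum to $O(t)$. Second, fix a finite horizon on which no quadratic trajectory from $Z_0$ reaches zero. As $t\to0$, every limit point of the normal coordinates divided by $t$ is such a trajectory. Strict inequalities between loss ratios that hold for all quadratic trajectories on this horizon therefore hold on $\mathcal L$ for small $t$.

### A.3 Polar factors and single Muon steps

Let $P$ be a polar factor of $G$, and put $p=P_{11}$. Let $a$ and $b$ be the first column and first row of $G$ with the corner removed. Then $m^2=\|a\|^2+\|b\|^2$ and $\|P^\times\|^2\le2(1-p^2)$.

**Lemma A.2.** *The following hold for every nonzero $G$.*

*(a) We have $\psi\ge0$. If $\beta\neq0$ and $\tilde P\in\mathbb R^{(d-1)\times(r-1)}$ has orthonormal columns, then*

$$\phi\ge|\beta|+\langle G^\circ,\tilde P\rangle+\frac{\|\operatorname{sign}(\beta)a-\tilde Pb\|^2}{4\phi}.$$

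*(b) The nonnegative numbers $|\beta|-\beta p$, $\,n-\langle G^\circ,P\rangle$ and $\psi$ have sum $\langle G^\times,P\rangle\le\sqrt2\,m$.*

*(c) If $|\beta|>\|G^\circ\|_{\rm op}$, then $\beta p>0$ and*

$$p^{-2}\le1+\frac{2m^2}{(|\beta|-\|G^\circ\|_{\rm op})^2}.$$

*Proof.* Testing the nuclear norm against block diagonal contractions gives $\phi\ge|\beta|+n$. Put $P_0=\operatorname{diag}(\operatorname{sign}\beta,\tilde P)$ and write $\operatorname{sign}(\beta)a-\tilde Pb=vw$, where $\|w\|=1$ and $0\le v\le2\phi$. Let $O$ rotate $e_1$ toward $(0,w)$ by an angle $\theta\in[0,\pi/2]$. Then

$$\phi\ge\langle G,OP_0\rangle=|\beta|+\langle G^\circ,\tilde P\rangle+v\sin\theta-(1-\cos\theta)\big(|\beta|+w^\top G^\circ\tilde P^\top w\big).$$

The last bracket is at most $\phi$. Take $\sin\theta=v/(2\phi)$ and use $1-\cos\theta\le\sin^2\theta$ to obtain (a). Expanding $\phi=\langle G,P\rangle$ gives (b).

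For (c), let $P$ be any subgradient of the nuclear norm at $G$. If $G=U_1\Sigma V_1^\top$ is a compact singular value decomposition, then $P=U_1V_1^\top+P_\perp$, where $U_1^\top P_\perp=0$, $P_\perp V_1=0$ and $\|P_\perp\|_{\rm op}\le1$ [14]. Thus $G=PG^\top P$, and so $\beta=(Pe_1)^\top G(P^\top e_1)$. Both vectors have first entry $p$ and norm at most one. Expanding gives

$$(1-p^2)\big(|\beta|-\|G^\circ\|_{\rm op}\big)\le\sqrt2\,m\,|p|\sqrt{1-p^2}.$$

This proves $p\ne0$ and the bound in (c).

To determine the sign, vary only the corner of $G$, and let $\beta_*$ minimize the nuclear norm. At $\beta_*$ some subgradient has zero corner, so the last display gives $|\beta_*|\le\|G^\circ\|_{\rm op}$. Convexity gives $p(\beta-\beta_*)\ge0$. Hence $\beta p>0$. ∎

Muon's quadratic step has size $\alpha=\phi/\|P\|_{\mathcal H}^2$ and decreases $Q$ by $\Delta=\alpha\phi/2$.

**Lemma A.3.** *If $p\ne0$, then*

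$$\frac{c\phi}{\mu^4}\le\alpha\le\frac{C\phi}{\mu^4p^2},\qquad\|(G^+-G)'\|\le\frac{C\phi}{\mu|p|},\qquad\beta^+p=-\langle(G^+)',P\rangle,\tag{A.6}$$

$$F^+\le F-\alpha\psi+C\Delta\big(\mu^{-1}+(\mu p)^{-2}\big).\tag{A.7}$$

*The lower bound on $\alpha$ also holds if $p=0$. Moreover, there is a constant $C_*$ such that $|p|\ge C_*/\mu$ implies*

$$-\operatorname{sign}(p)\,\beta^+\ge n-C\phi/\mu^2.\tag{A.8}$$

By (A.8), the corner rebounds to about the nuclear norm of the tail or beyond. By Lemma A.2(c), exceeding the tail's operator norm already keeps $E$ in the next update. The gap $n_\star>\|\Gamma\|_{\rm op}$ will let us iterate these two facts.

*Proof.* The bounds on $\alpha$ follow from (A.2), as does

$$\|(G^+-G)'\|\le\mu\alpha\|\Lambda^{-1}\mathcal HP\|\le\frac{C\mu\phi}{\|P\|_{\mathcal H}}\le\frac{C\phi}{\mu|p|}.$$

The identity in (A.6) is the line-search condition $\langle G^+,P\rangle=0$.

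Next, $U^+=U-\alpha(\mu\Pi P^\times+\mathcal J\Pi P^\circ)$. By (A.3), $\|\mathcal BU\|\le C\phi/\mu$ and

$$F^+\le F-\alpha\langle G^\times,P\rangle+C\alpha\phi/\mu+C\alpha^2\mu^2.$$

Lemma A.2(b) and the upper bound on $\alpha$ give (A.7).

Finally, $-\beta^+p=\langle G,P'\rangle-\alpha\langle\mathcal HP,P'\rangle$. Since $|\beta|\le\phi-n$, the first term is at least $n|p|+\phi(1-|p|)$. The second has absolute value at most $\phi\|P'\|_{\mathcal H}/\|P\|_{\mathcal H}$, and $\|P'\|_{\mathcal H}\le C(1+\mu\sqrt{1-|p|})$. Therefore

$$-\beta^+p\ge n|p|+\phi\left[1-|p|-\frac{C\sqrt{1-|p|}}{\mu|p|}-\frac C{\mu^2|p|}\right].$$

If $C_*$ is large, the bracket is nonnegative for $C_*/\mu\le|p|\le1/2$. For $|p|\ge1/2$, completing the square in $\sqrt{1-|p|}$ bounds it below by $-C/\mu^2$. Dividing by $|p|$ proves (A.8). ∎

### A.4 The Muon trajectory

The scale-invariant quantity $X=\mu^2F/Q$ measures the relative size of the cross. We show that it is damped over pairs of steps, even if the tail loses rank.

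**Lemma A.4.** *Fix $\Theta\ge2$. Let $\mu$ be large in terms of $\Theta$, and allow constants to depend on $\Theta$.*

*(a) If $\phi\le\Theta n$ and $\operatorname{sign}(\beta)p\ge1/\Theta$, then $\psi+\psi^+\ge cm^2/n-Cn/\mu$.*

*(b) If $n/\Theta\le|\beta|\le\Theta n$ and $\vartheta=\sqrt X+1/\mu$ is sufficiently small, then*

$$m\le C\vartheta n,\quad|p|=1-O(\vartheta),\quad\phi=(|\beta|+n)(1+O(\vartheta)),\quad|\beta^+|=n^+(1+O(\vartheta)),$$

$$\Delta\le CQ/\mu^4,\qquad X^+\le X+C\mu^{-3},\qquad X^{++}\le(1-c\mu^{-2})X+C\mu^{-3}.$$

*Proof.* (a) By (A.6), $(G^+)'=G'+O(n/\mu)$ and $\phi^+\le Cn$. By (A.8), $\beta$ and $\beta^+$ have opposite signs. Choose a polar factor $\tilde P$ of $G^\circ$, and apply Lemma A.2(a) to both $G$ and $G^+$ with this same $\tilde P$. Since $\langle(G^+)^\circ,\tilde P\rangle\ge n^+-Cn/\mu$, we get

$$\psi+\psi^+\ge\frac cn\big(\|a-\tilde Pb\|^2+\|a+\tilde Pb\|^2\big)-\frac{Cn}\mu.$$

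The two squared norms sum to $2m^2$.

(b) By (A.4), $m^2\le CXQ+Cn^2/\mu^2$. Substituting into (A.2) and using that $X$ is small gives $Q\asymp n^2$. Hence $m\le C\vartheta n$. Lemma A.2(b) now gives the estimate for $\phi$, together with

$$\operatorname{sign}(\beta)p=1-O(\vartheta),\qquad\langle G',P\rangle=n(1+O(\vartheta)).$$

The estimates for $\beta^+$ and $\Delta$ follow from (A.6). By (A.7), $F^+\le F-\alpha\psi+CQ\mu^{-5}$, which gives the estimate for $X^+$.

The same reasoning applies at the next point, and both step sizes are at least $cn/\mu^4$. Part (a), with $\Theta+2$ in place of $\Theta$, and (A.4) yield

$$F^{++}\le F-cm^2\mu^{-4}+CQ\mu^{-5}\le(1-c\mu^{-2})F+CQ\mu^{-5}.$$

Since $Q^{++}\ge(1-C\mu^{-4})Q$, the last claim follows. ∎

Fix a small constant $X_*>0$ and define the cone

$$\mathcal K=\{Z\in\mathcal T\setminus\{0\}:\ n/2\le|\beta|\le2n,\ X\le X_*\}.$$

Its intersection with the unit sphere is compact. For large $\mu$, Lemma A.4(b) has the following consequences, the second by induction over pairs of steps.

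**(K1)** Two quadratic steps map $\mathcal K$ into its interior, and both have loss ratio at least $1-C\mu^{-4}$.

**(K2)** If a point satisfies the hypotheses of Lemma A.4(b) with $\vartheta$ small enough, all later points lie in $\mathcal K$. Their values of $X$ exceed its value by at most $C/\mu$.

**Proposition A.5.** *If $\eta$ is sufficiently small, then (4.1) holds for all sufficiently small $t$ and all $k$.*

*Proof.* We first consider any quadratic Muon trajectory.

*Step 1: the first $c\mu^4$ steps make little progress.* Let $\ell$ be a small constant, and call $k$ *early* if $\sqrt r\sum_{j<k}\alpha_j\le\ell$. Estimate (A.5) holds at early indices. We claim that $|p_k|\ge C_*/\mu$ at all of them.

For $k=0$, Lemma A.2(b) gives $|p_0|\ge1-\sqrt2\eta$. Let $k\ge1$ be early and assume the claim at $k-1$. By (A.8) and (A.5),

$$|\beta_k|\ge n_\star-C\sqrt\ell,\qquad\|G_k^\circ\|_{\rm op}\le\|\Gamma\|_{\rm op}+C\sqrt\ell.$$

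Since $\|\Gamma\|_{\rm op}<n_\star$, Lemma A.2(c) gives, for small $\ell$,

$$|\beta_k|\ge c,\qquad\beta_kp_k>0,\qquad p_k^{-2}\le1+Cm_k^2/\beta_k^2.\tag{A.9}$$

The last expression is at most $1+C\ell\mu^2\le\mu^2/C_*^2$, which proves the claim. Fix $\ell$ small enough for this argument and for $Q_k\ge\frac34Q_0$ at early indices. By (A.9) and (A.4), every early index, including zero, satisfies

$$p_k^{-2}\le C(1+\phi_k^2),\qquad p_k^{-2}\le C(1+\mu^2F_k).\tag{A.10}$$

We have $\sum_k\alpha_k\phi_k\le2Q_0$. Hence the steps with $\phi_k\ge4\sqrt rQ_0/\ell$ contribute at most $\ell/2$ to $\sqrt r\sum_k\alpha_k$. Every other early step has $\alpha_k\le C/\mu^4$, by (A.6) and (A.10). Consequently all $k\le K:=\lfloor c_1\mu^4\rfloor$ are early, for a constant $c_1>0$.

*Step 2: the trajectory enters $\mathcal K$.* For $k\le K$, (A.7) and (A.10) give

$$F_{k+1}\le F_k-\alpha_k\psi_k+C\Delta_k(F_k+\mu^{-1}).$$

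Here $F_0+\mu^{-1}\le C\eta$ and $\sum_k\Delta_k\le Q_0$. Dropping the negative term and iterating gives $F_k+\mu^{-1}\le C\eta$. Summing the original inequality then gives $\sum_{k\le K}\alpha_k\psi_k\le C\eta$.

At early indices $\phi_k\ge n_k\ge c$. Thus $\alpha_k\ge c/\mu^4$ and $\Delta_k\ge c\phi_k^2/\mu^4$, so

$$\sum_{k\le K}\big(\psi_k/\eta+\phi_k^2\big)\le C\mu^4.$$

By averaging, some $1\le j<K$ has $\phi_j\le C$ and $\psi_j+\psi_{j+1}\le C\eta$. By (A.9), Lemma A.4(a) applies at $j$ with $\Theta$ independent of $\eta$. It gives $m_j^2\le C\eta$, and hence $X_j\le C\eta$ by (A.4). Also $|\beta_j|\asymp n_j\asymp1$. For small $\eta$, (K2) shows that $Z_k\in\mathcal K$ for all $k\ge K$. By (K1), $Z_{K+2}$ is an interior point of $\mathcal K$ and $Q_{K+2}\ge\frac23Q_0$.

*Step 3: the nonlinear trajectory.* By Lemma A.1, for small $t$ the normal coordinate of $W_{K+2}^{\rm M}$ lies in $\mathcal K$, and $\mathcal L(W_{K+2}^{\rm M})\ge\frac12\mathcal L(W_0)$.

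From every sufficiently small normal coordinate in $\mathcal K$, two nonlinear steps return to $\mathcal K$ and have loss ratios at least $1-2C\mu^{-4}$, with $C$ as in (K1). Otherwise, take a sequence of counterexamples tending to zero and rescale it. Compactness and Lemma A.1(b) produce two quadratic steps contradicting (K1). Induction now gives the lower bound in (4.1).

For the upper bound, every quadratic step from every point has $\Delta\ge c\phi^2/\mu^4\ge cQ/\mu^4$. By the same compactness argument, this bound holds with a smaller $c$ for all nonlinear steps sufficiently near the orbit. ∎

### A.5 The GD trajectory

Let $\lambda_1\asymp\mu^4$ be the top eigenvalue of $\mathcal H$, with unit eigenvector $E_1$. By (A.2) and the Courant–Fischer theorem, all other eigenvalues are at most some $L\asymp\mu^2$. We may assume $L\le\lambda_1/2$.

Write $G=zE_1+Y$ with $Y\perp E_1$, and assume $z\ne0$ and $Y\ne0$. The *spectral measure* of a nonzero matrix gives each eigenvalue of $\mathcal H$ the fraction of the squared norm lying in its eigenspace. Let $\bar\lambda$ and $v\le L^2/4$ be the mean and variance of the spectral measure of $Y$. Let $V$ be the variance for $G$. Put

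$$\tau=\frac{\|Y\|^2}{z^2},\qquad h=\frac{\lambda_1-\bar\lambda}{1+\tau},\qquad\omega=\frac{\lambda_1\tau}{(1+\tau)^2}.$$

Direct calculation gives $\alpha=1/(\bar\lambda+h)$ and

$$h\ge\frac\omega2,\qquad h\le3\omega\ \text{ if }\tau\ge\tfrac12,\qquad\frac{\lambda_1\omega}4\le V\le\lambda_1\omega+\frac{L^2}4.\tag{A.11}$$

The last bounds use $V=\tau(\lambda_1-\bar\lambda)^2/(1+\tau)^2+\tau v/(1+\tau)$.

**Lemma A.6.** *A quadratic GD step preserves $z\ne0$ and $Y\ne0$, and has the following properties.*

*(a) $\tau\tau^+\ge1$ and $\omega^+\le\omega+L^2/\omega$.*

*(b) If $\omega\ge2L$, then $\omega^+e^{2\bar\lambda^+/L}\le\omega e^{2\bar\lambda/L}$.*

*(c) $V^+\ge V$ and $Q^{++}/Q^+\ge Q^+/Q$.*

*Proof.* We have $G^+=\alpha(\bar\lambda+h-\mathcal H)G$. Hence $z^+=-\alpha\tau hz$ and $\|Y^+\|^2=\alpha^2(h^2+v)\|Y\|^2$. It follows that

$$\tau^+=\frac{1+v/h^2}\tau,\qquad\omega^+\le\omega(1+v/h^2).$$

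The second relation holds because $f(\tau)=\tau/(1+\tau)^2$ satisfies $f(1/\tau)=f(\tau)$ and $f(s\tau)\le sf(\tau)$ for $s\ge1$. Part (a) follows from $v/h^2\le L^2/\omega^2$.

Let $v_3\le Lv$ be the third central moment of the spectral measure of $Y$. If $\omega\ge2L$, then $h\ge L$ and

$$\bar\lambda-\bar\lambda^+=\frac{2hv-v_3}{h^2+v}\ge\frac{Lv}{2h^2}.$$

Together with $1+v/h^2\le e^{v/h^2}$, this proves (b).

Part (c) is classical [1, 6, 10]; we include the argument. Let hats denote unit normalization. Then $(\alpha^{-1}-\mathcal H)\hat G=\sqrt V\hat G^+$ and $\hat G\perp\hat G^+$, so

$$\sqrt V=\big\langle\hat G,\big((\alpha^+)^{-1}-\mathcal H\big)\hat G^+\big\rangle\le\sqrt{V^+}.$$

The same orthogonality gives $\langle Z,\mathcal HZ^{++}\rangle=\langle Z^+,\mathcal HZ^+\rangle$. Cauchy–Schwarz yields $(Q^+)^2\le QQ^{++}$. ∎

**Proposition A.7.** *Put $\chi=|\beta_0|\,\|G_0'\|/\|G_0\|^2$. Suppose $\chi\ge c_0/\mu$ for some $c_0>0$, and $\eta$ is sufficiently small in terms of $c_0$. Then (4.2) holds with $M=\mu^4\chi^2$ for all sufficiently small $t$ and all $k$. The constants may depend on $c_0$.*

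*Proof.* By Proposition 2.1, $\|(\mathcal HE)'\|\le C(\mu^3\eta+\mu^2)$. Expanding $E$ in eigenvectors gives

$$\sin\angle(E,E_1)\le\frac{\|(\mathcal HE)'\|}{\|E\|_{\mathcal H}^2-L}\le\frac{C\eta}\mu.\tag{A.12}$$

The numbers $\sqrt{\omega_0/\lambda_1}$ and $\chi$ equal $|\sin\theta\cos\theta|$, where $\theta$ is the angle from $G_0$ to $E_1$ and to $E$, respectively. They therefore differ by at most $C\eta/\mu$. Hence $\omega_0\asymp M\ge c_0^2\mu^2$.

Along the quadratic trajectory, monotonicity of $V$ and (A.11) give

$$\omega_k\ge\frac{\omega_0}4-\frac{L^2}{4\lambda_1}\ge\frac{\omega_0}5,\tag{A.13}$$

since $L^2/\lambda_1=O(1)$. On the region $\omega\ge\omega_0/8$, Lemma A.6(a) and (b) show that

$$\Omega=\max\big\{\omega e^{2\bar\lambda/L},\ e^2(2L+8L^2/\omega_0)\big\}$$

does not increase under a step. Since $L\le C\omega_0$, we conclude that $\omega_k\asymp M$ for all $k$.

The same conclusion holds for the normal coordinates of the nonlinear trajectory. Indeed, the region $\omega\ge\omega_0/8$ meets the unit sphere in a compact set. Near this set and its image, $V$, $\Omega$, $\tau$ and the quadratic loss ratio are Lipschitz and scale invariant. By Lemma A.1(a), each one-step inequality between these quantities holds with an additive error $O(\|Z_k\|)$. These errors, and the error in the initial direction, sum to $O(t)$ with a constant depending on $\mathcal L$ and $Z_0$. For small $t$, the margin in (A.13) keeps the trajectory in the region by induction, and $\Omega$ remains $O(M)$.

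Of any two consecutive points, at least one has $\tau\ge1/2$. At such a point, (A.11) gives

$$\alpha\ge\frac1{L+3\omega}\ge\frac cM.\tag{A.14}$$

The relative quadratic decrease there is $\alpha\|G\|^2/(2Q)\ge c/M$. The nonlinear loss ratio differs from the quadratic one by $O(t)$, which proves the upper bound in (4.2).

For the lower bound, every quadratic step has $\alpha\le2/\omega\le C/M$ and $\|G^\circ\|\le C$. By (A.5), $Q_K\ge\frac34Q_0$ for $K=\lfloor cM\rfloor$ with a small constant $c$. Thus some loss ratio before step $K$ is at least $(3/4)^{1/K}$. For small $t$, the nonlinear loss at step $K$ is at least $\frac12\mathcal L(W_0)$. By Lemma A.6(c) and the error bound above, all later nonlinear ratios are at least $(3/4)^{1/K}-O(t)\ge e^{-C/M}$. ∎

### A.6 Proof of Theorem 4.1

Constants may now depend on $\zeta$. Proposition 3.2 applies along every sequence with $\mu,N\to\infty$. Hence, for all large $\mu$ and $N$, with probability at least $1-\zeta$ the operator $\mathcal C$ is as close to $\mathcal C_\infty$ as we require, and

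$$|\beta_0|\asymp1+\frac{\mu^2}{\sqrt N},\qquad m_0\asymp\frac\mu{\sqrt N},\qquad\|G_0^\circ\|\asymp1.\tag{A.15}$$

The upper bounds and the estimate for the tail follow from tightness of $\Xi$. The lower bound for $m_0$ follows because $\Xi_{21}$ has a nondegenerate Gaussian limit.

For the lower bound on $|\beta_0|$, put $s=\mu^2/\sqrt N$. If $s$ is below a small constant $s_*$, tightness gives $|\beta_0|\ge n_\star/2$ with the required probability. Otherwise, $|\beta_0|\le c(1+s)$ confines $\Xi_{11}$ to an interval of length at most $2c(1+1/s_*)$. The distribution functions of $\Xi_{11}$ converge uniformly to a Gaussian one, so this event has small probability for small $c$.

On this event, $m_0/|\beta_0|\le C/\mu$, so $\eta$ is small. Moreover,

$$\chi\asymp\frac{\sqrt N+\mu}{\sqrt N+\mu^2}\ge\frac1\mu,\qquad\mu^4\chi^2\asymp\min\{N+\mu^2,\mu^4\}.$$

Propositions A.5 and A.7 give (4.1) and (4.2).

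Now suppose $N\le c\mu^4$ with $c$ small, and consider the quadratic trajectories. For GD, (A.12) and (A.15) give $\tau_0\le1$. Thus $\tau_1\ge1$, and (A.14) gives $\alpha_1\ge c/\omega_0$. Also

$$\|G_1\|^2=\alpha_0^2V_0\|G_0\|^2\ge\frac{\omega_0}{4\lambda_1}\|G_0\|^2.$$

GD's second step therefore has relative decrease at least $c\|G_0\|^2/\mu^4\ge c/N$.

For Muon, $|p_0|\ge1/2$, so (A.6) and (A.15) give $\phi_1\le C(1+\mu/\sqrt N)$. By (A.6), (A.10) and $Q_1\ge\frac34Q_0$, its second step has relative decrease at most

$$C\phi_1^2(1+\phi_1^2)/\mu^4\le C(\mu^{-4}+N^{-2}).$$

This is strictly smaller than GD's decrease when $N$ is large and $N/\mu^4$ is small. Lemma A.1 transfers the inequality to $\mathcal L$. ∎

### A.7 Proof of Theorem 4.2

We have $\mathcal H(Z_0-Z_{\rm bal})\to0$ in probability. By Proposition 3.2 and (2.1), the pair $(\mathcal C,G_0)$ converges in law to

$$\Big(\mathcal C_\infty,\ -n_\star\big(1+2\xi/\sqrt\nu\big)E+\Gamma\Big).$$

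By the Skorokhod representation theorem, it suffices to treat deterministic convergent sequences. Put $y=|1+2\xi/\sqrt\nu|$. We may discard the null event $y\in\{0,u,1+\sqrt{1-u}\}$. By Lemma A.1, it is enough to prove strict inequalities for the quadratic loss ratios, which we again denote by $R_k^{\rm A}$.

Since $2Q_0\to n_\star$, Proposition 3.1 gives

$$\lambda(1-R_0^{\rm M})\to n_\star(1+y)^2,\qquad\lambda(1-R_k^{\rm G})\to n_\star(y+u/y)^2\quad(k=0,1).\tag{A.16}$$

We claim that

$$\lambda(1-R_k^{\rm M})\to4n_\star\quad\text{uniformly for }1\le k<T.\tag{A.17}$$

By (A.4), $X_0\to0$, so (K2) gives $\sup_kX_k\to0$. Lemma A.4(b) and (A.3) then give, uniformly for $k\ge1$,

$$m_k\to0,\quad|\beta_k|\sim n_k,\quad\phi_k\sim2n_k,\quad\|P_k\|_{\mathcal H}^2\sim\lambda,\quad Q_k-Q_k^\circ\to0,\quad G_k^\circ=\mathcal C_\infty^\circ Z_k^\circ+o(1).$$

Let $I^\circ=Y_\infty^\circ$. Proposition 2.1 implies $\mathcal C_\infty^\circ I^\circ=\Gamma$. Near any compact segment of positive multiples of $I^\circ$, the vector field

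$$f(Z^\circ)=-2\|\mathcal C_\infty^\circ Z^\circ\|_*\;\Pi\operatorname{polar}(\mathcal C_\infty^\circ Z^\circ)$$

is Lipschitz, where the polar factor is taken in the tail block. While $Z_k^\circ$ stays in such a neighborhood, $G_k$ is within $o(1)$ of a block diagonal matrix with singular values bounded below. Continuity of the polar factor gives

$$Z_{k+1}^\circ=Z_k^\circ+\lambda^{-1}\big(f(Z_k^\circ)+o(1)\big),\qquad Z_1^\circ\to I^\circ.$$

The solution of $\dot Z^\circ=f(Z^\circ)$ from $I^\circ$ is $e^{-2n_\star s}I^\circ$. Since $T/\lambda$ is bounded, the discrete Grönwall inequality shows that the iterates stay in the neighborhood and that $Z_k^\circ=e^{-2n_\star k/\lambda}I^\circ+o(1)$ uniformly for $k\le T$. Hence $n_k^2/(2Q_k)\to n_\star$ uniformly. As $\lambda(1-R_k^{\rm M})\sim\phi_k^2/(2Q_k)$, this proves (A.17).

By (A.16), Muon wins step zero in the limit if $y>u$, and loses it if $y<u$. By (A.17), it wins step one if $y+u/y<2$, and loses it if $y+u/y>2$. In the former case it also wins all steps $1\le k<T$, because GD's ratios are nondecreasing. The condition $y+u/y<2$ is equivalent to $|y-1|<\sqrt{1-u}$. Since $1-\sqrt{1-u}<u$, the two winning conditions together give (4.3).

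If $\nu=\infty$, then $y=1$. Uniformly for $k<T$,

$$\lambda(R_k^{\rm G}-R_k^{\rm M})\ge n_\star(1-u)(3+u)-o(1).$$

By (2.1), this strictly exceeds $\lambda g/2$ for large $\mu$. ∎

### A.8 Proof of Theorem 4.3

In both cases $\mathcal C\to\mathcal C_\infty$ and $\Lambda Z_0\to Y_\infty$. We evaluate the initial gradient.

In case (a), $G_0=\bar G+\varepsilon\mathcal HE$ is diagonal. Its corner is $-n_\star+o(1)+\varepsilon A\asymp\mu^4\varepsilon\to\infty$. Its tail is $\Gamma+o(1)+O(\mu^2\varepsilon)$, which tends to $\Gamma$. Thus $\eta\to0$ and

$$\chi\asymp(\mu^4\varepsilon)^{-1}\ge\mu^{-1},\qquad\mu^4\chi^2\asymp\mu^{-4}\varepsilon^{-2}.$$

In case (b), $x_2$ has mean $z$ with $|z|\sim\mu\delta\to0$ and $\mu|z|\to\infty$. Put $\varrho_\mu=\langle\Psi,\Lambda Z_{\rm bal}\rangle$. Then

$$\beta_0=2\sigma_1\mu^2\,\mathbb E[\tilde x_1^2\varrho_\mu],\qquad(G_0)_{21}=2\sigma_1\mu\,\mathbb E[\tilde x_1x_2\varrho_\mu].$$

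The variable $x_2$ enters $\varrho_\mu$ only through $2\sigma_2x_2^2$. We have $\mathbb Ex_2^2=s_2+z^2$, $\operatorname{Cov}(x_2,x_2^2)=2s_2z$, and $\mathbb E[\tilde x_1\varrho_\mu]\to0$. The shift of $\tilde x_1$ changes $\beta_0$ by $O(\mu^2\delta^2)=o(1)$. Therefore

$$\beta_0\sim4\sigma_1\sigma_2\mu^2z^2,\qquad(G_0)_{21}\sim8\sigma_1\sigma_2s_2\mu z.$$

Together with (A.1), this gives $\|G_0'\|\asymp\mu^2\delta$. Thus $\eta\to0$ and

$$\chi\asymp(\mu^2\delta)^{-1}\gg\mu^{-1},\qquad\mu^4\chi^2\asymp\delta^{-2}.$$

Propositions A.5 and A.7 complete the proof in both cases. ∎
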